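# When Is the lgg a Distance Based Generalisation? Size Metrics for Atoms and Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana expressed the agreement between a pattern and a distance by two conditions, Scope and No Isolation. They stated that Plotkin's lgg of atoms meets both for a pair-valued metric of the form $s(a)+s(b)-2s(lgg(a,b))$. We study all metrics of this form with $s$ strictly monotone. Scope holds for each of them. For the original metric, in a language with a constant, No Isolation fails for two distinct atoms exactly when their lgg repeats a variable. We then determine when some $s$ gives both conditions for all pairs of distinct atoms. This happens exactly when there is a function symbol of positive arity, or all predicates have arity at most two (three, if there are no constants). In these cases we construct a rational metric computable in polynomial time. We also obtain both conditions for clauses under $\theta$-subsumption over a countable language: with pairs of reals as values if there is a function symbol of positive arity, and with real values if the language is infinite or monadic. Real values are impossible for clauses over a finite language with a binary predicate and a second predicate of positive arity.

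**keywords:** lgg, metric space, generalisation operators, subsumption, size functions.

## 1 Introduction

A learner that works with first-order data can compare two examples in two ways. It can measure how far apart they are, as nearest neighbour and clustering methods do, or it can compute what they have in common, usually by Plotkin's least general generalisation (lgg) [10]. If the second is to explain the first, the two must agree.

Estruch et al. [2] proposed two conditions for this agreement. *Scope* asks that the generalisation of two examples cover every point lying between them. *No Isolation* asks that a covered point not be cut off from the other covered points by uncovered ones that are nearer to it. Their main result (Proposition 7 of [2]) states that the lgg of atoms satisfies both conditions for the distance of Ramon, Bruynooghe and Van Laer [12]. That distance is obtained from a size function $s$ by the formula

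$$d_s(a,b)=s(a)+s(b)-2s(lgg(a,b)), \tag{1}$$

and its values are lexicographically ordered pairs of integers.

A small example shows that the matter is not settled. Suppose that two suspicious bank operations are recorded as $transfer(a,a)$ and $transfer(b,b)$. Their lgg is $transfer(X,X)$, a transfer from an account to itself. The atom $transfer(a,X)$, which this pattern does not cover, is at distance $(1,-1)$ from the first example. Every other covered atom is at distance at least $(2,-4)$ from that example. So the example is isolated in its own generalisation, and the No Isolation half of the result in [2] needs a correction.

One could restore both conditions with the discrete metric, but that metric says nothing about the data. The meaningful question is whether they can hold for a metric of the form (1), and whether this is possible for clauses as well as for atoms.

The closest later work is that of the same authors [3,4], which develops the betweenness condition and adds a notion of minimality. In [3] the lgg is shown to be a minimal distance-based operator for atoms under the distance of [12], but not for clauses under a distance due to Ramon and Bruynooghe. Other first-order distances appear in [5,9,11]. The condition under which (1) is a metric belongs to the theory of valuations [7]. It was applied to generality orders in [1,12], and Kriegel [6] obtained a metric from the rank of $\mathcal{EL}$ concepts. To our knowledge, none of these works answers the question above.

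We answer it completely for atoms and for broad classes of clause languages. Section 2 shows that Scope holds for every size metric and reduces No Isolation to a local test. Section 3 finds exactly where the metric of [12] fails, and determines all the languages in which another size succeeds (Theorem 1). These include every language with a function symbol of positive arity, and our metric is rational and computable in polynomial time. Section 4 extends both conditions to clauses, shows that real values do not always suffice there (Theorem 2), and examines whether Scope can be strengthened. The conclusions list the cases that remain open.

## 2 Generalisation with Size Metrics

A *generality order* is a partially ordered set in which any two elements $a,b$ have a greatest lower bound $a\wedge b$, their lgg. We read $a\le b$ as "$b$ is an instance of $a$", and put

$${\uparrow}g=\{x: g\le x\},\qquad \Delta(a,b)={\uparrow}(a\wedge b).$$

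Distances take values in a totally ordered abelian group, such as $\mathbb R$ or $\mathbb R^2$ with the lexicographic order. We write $B(x,\epsilon)=\{y:d(x,y)<\epsilon\}$.

**Definition 1 ([2]).** *The operator $\Delta$ is a $k$-generalisation if the following hold for all $a\neq b$.*

1. *(No Isolation) If $x\in\Delta(a,b)$ and $B(x,\epsilon)\ne\{x\}$, then $B(x,\epsilon)$ contains a point of $\Delta(a,b)$ other than $x$.*
2. *(Scope) If $d(a,z)+d(z,b)\le k\cdot d(a,b)$, then $z\in\Delta(a,b)$.*

The definition in [2] also admits $a=b$. If $a$ is maximal, then $\Delta(a,a)=\{a\}$ violates No Isolation in any space with more than one point. Otherwise $\Delta(a,a)=\Delta(a,y)$ for any $y>a$. Thus requiring $a\ne b$ removes only an unavoidable exception.

**Definition 2.** *A size is a function $s$ on a generality order such that*

- *(S1) $a<b$ implies $s(a)<s(b)$;*
- *(S2) $a,b\le z$ implies $s(a)+s(b)\le s(z)+s(a\wedge b)$.*

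*A size is consistent if $\Delta$ is a 1-generalisation for $d_s$.*

Condition (S2) is the triangle inequality for $d_s$ in the case $a,b\le z$, and it is known to imply the general case [1,7]. If the order has a least element $\bot$, the metrics $d_s$ are exactly those that add up along chains and place $a\wedge b$ between $a$ and $b$: given such a metric, take $s(x)=d(\bot,x)$.

A short computation in this theory gives the Scope half of the result of [2] for every size and every generality order.

**Proposition 1.** *Let $s$ be a size and $g=a\wedge b$. For every $z$,*

$$d_s(a,z)+d_s(z,b)\ \ge\ d_s(a,b)+2d_s(g,g\wedge z).$$

*In particular, $d_s$ is a metric and Scope holds with $k=1$.*

*Proof.* By (1), $d_s(a,z)+d_s(z,b)-d_s(a,b)$ equals

$$2\,[s(g)-s(g\wedge z)]+2\,[s(z)+s(g\wedge z)-s(a\wedge z)-s(b\wedge z)].$$

The second bracket is non-negative by (S2), applied to $a\wedge z,\ b\wedge z\le z$. The first is $d_s(g,g\wedge z)$, which by (S1) vanishes only if $g\le z$. Symmetry is clear, and (S1) gives $d_s(a,b)>0$ for $a\ne b$. ∎

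It remains to control No Isolation. We call $g$ a *lower cover* of $x$ if $g<x$ and no element lies strictly between them.

**Proposition 2.** *A size is consistent if it satisfies both of the following.*

- *(N1) If $x$ is not maximal, $b<x$ and $\epsilon>s(x)-s(b)$, then some $y>x$ has $s(y)-s(x)<\epsilon$.*
- *(N2) If $x$ is maximal and $g,b<x$, then some $y$ with $g\le y<x$ has $s(y)\ge s(b)$.*

*Conversely, a consistent size satisfies (N1) and is constant on the lower covers of each maximal element.*

*Proof.* Let $g$ be the lgg of two distinct elements, so that $g$ is not maximal. Let $x\ge g$ and let $x'\ne x$ belong to $B(x,\epsilon)$. If $x'>x$, then $x'\in{\uparrow}g$. Otherwise $b=x\wedge x'<x$ and $s(x)-s(b)\le d_s(x,x')<\epsilon$. Then (N1) or (N2) gives a point $y\ne x$ in ${\uparrow}g\cap B(x,\epsilon)$. Scope holds by Proposition 1.

For the converse, (N1) follows from No Isolation at $x$ in the set ${\uparrow}x$. Now let $g,b$ be lower covers of a maximal $x$, with $s(g)<s(b)$. The ball of radius $s(x)-s(g)$ around $x$ contains $b$. Every $y\in{\uparrow}g$ other than $x$ has $x\wedge y=g$, and so lies outside that ball. This contradicts No Isolation. ∎

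*Example 1.* Suppose that a size is integer-valued, and that whenever $g<x$ there is a $y$ with $g<y\le x$ and $s(y)=s(g)+1$. Then (N1) is immediate, and (N2) follows by climbing from $g$ to $x$ in unit steps. Such a size is consistent.

A consistent size also serves for more than two examples. If $g$ is the lgg of a finite set with at least two elements, then ${\uparrow}g=\Delta(g,e)$ for some member $e>g$. So ${\uparrow}g$ satisfies No Isolation, and by Proposition 1 it contains every point between two of its points.

Our sizes will be assembled from simpler parts. A *presize* is a non-negative, non-decreasing real function satisfying (S2).

**Proposition 3.** *If $u$ and $v$ are presizes, so are $u+v$, $uv$ and $2^u$.*

*Proof.* Only (S2) for the last two needs checking. Let $a,b\le z$ and $m=a\wedge b$. Write $u(a)=u(m)+\alpha$ and $u(b)=u(m)+\beta$, so that $\alpha,\beta\ge0$ and $u(z)\ge u(m)+\alpha+\beta$. Define $\alpha',\beta'$ likewise for $v$. Then

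$$(uv)(z)+(uv)(m)-(uv)(a)-(uv)(b)\ge\alpha\beta'+\alpha'\beta\ge0.$$

For $2^u$, use $2^{\alpha+\beta}+1\ge2^\alpha+2^\beta$. ∎

## 3 The lgg Operator for Atoms

From now on we fix a countable first-order language with at least one predicate of positive arity. Constants are function symbols of arity zero. The language is *function-free* if it has no other function symbols.

Let $\mathcal A$ be the set of atoms modulo renaming, together with a least element $\bot$. We treat $\bot$ as a single variable. It is the lgg of atoms with different predicates.

If $b<x$, then $x$ is obtained from $b$ by a sequence of *steps* of the following kinds (cf. [13]), each of which produces a proper instance:

- (E1) replace a variable by $h(Y_1,\dots,Y_j)$, where $j\ge1$ and the $Y_i$ are distinct new variables;
- (E2) replace a variable by a symbol of arity zero;
- (E3) identify two distinct variables.

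Indeed, one first builds the substituted terms with distinct variables, and then identifies variables. A step from $\bot$ introduces a predicate.

A *position* is a path from the root, recorded as a sequence of pairs (symbol, argument number). We write $|p|$ for its length, $Pos(x)$ for the set of positions of $x$, $|x|$ for their number, and $x|_p$ for the subterm at $p$. We use two standard facts. The first comes from the definition of substitution and the second from Plotkin's construction [10].

- (P1) If $a\le z$, then $Pos(a)\subseteq Pos(z)$, each non-variable symbol of $a$ appears at the same position in $z$, and $a|_p=a|_q$ implies $z|_p=z|_q$.
- (P2) If $m=a\wedge b$, then $Pos(m)=Pos(a)\cap Pos(b)$. A non-variable symbol appears at $p$ in $m$ iff it does so in both $a$ and $b$. For $p,q\in Pos(m)$, we have $m|_p=m|_q$ iff $a|_p=a|_q$ and $b|_p=b|_q$.

### 3.1 The pair-valued distance

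The size used in [2,12] is $(F(x),V(x))$, ordered lexicographically. Here $F(x)$ counts the occurrences of non-variable symbols, and $V(x)$ is the sum of the squares of the numbers of occurrences of the variables. Every step increases this pair, and the resulting distance is a metric [12]. So it is a size in our sense, and Scope holds. An atom is *linear* if no variable occurs in it twice.

**Proposition 4.** *Suppose that the language has a constant, and let $a\ne b$. For the size $(F,V)$, the set $\Delta(a,b)$ satisfies No Isolation if and only if $g=a\wedge b$ is linear.*

*Proof.* Call a distance *small* if its first coordinate is $0$. Two atoms are at a small distance exactly when they have the same skeleton, that is, when they differ only in their variables.

Suppose that $X$ is repeated in $g$. Let $x$ be obtained from $g$ by replacing all other variables by a constant. Replacing one occurrence of $X$ by a new variable gives an atom $x'\ne x$ at a small distance. But $x$ is the only instance of $g$ with its skeleton. Hence No Isolation fails at $x$ for the radius $d(x,x')+(0,1)$.

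Now let $g$ be linear and $x\ge g$. We may assume $g\ne\bot$. If $x$ has at least two variable occurrences, some step (E3) starts or ends at $x$, so some other atom is at a small distance from $x$. All such atoms are instances of $g$, by linearity. This gives No Isolation at $x$.

Otherwise every step that starts or ends at $x$ is of kind (E1) or (E2), and increases the size by at least $(1,-1)$. Thus $d(x,y)\ge(1,-1)$ for all $y\ne x$. This value is attained in ${\uparrow}g$. If $x$ has a variable, replace it by a constant. If $x$ is ground, replace by a variable one constant occurrence at or below a variable position of $g$. ∎

### 3.2 A function symbol of arity at least two

Fix a function symbol $f$ of arity $r\ge2$. We first construct a size that satisfies (N1), and then correct it to obtain (N2).

**Definition 3.** *A class of $x$ is the set of all positions at which one given subterm occurs, counting $x$ itself as a subterm. The class of a variable $X$ is written $occ(X)$. For a non-empty finite set $Q$ of positions, put*

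$$\mu(Q)=4^{|Q|}\,(2r)^{-\min_{p\in Q}|p|}.$$

*Let $A(x)$ be the sum of $\mu(Q)$ over the classes of $x$, and let $K(x)$ be the number of leaves of $x$ that are not variables. Put $s_1(x)=2^{K(x)}A(x)$.*

*For non-ground $x\ne\bot$, choose a variable $X$ minimising $\mu(occ(X))$, and let $x^+=x\{X/f(Y_1,\dots,Y_r)\}$, with distinct new variables $Y_i$.*

**Proposition 5.** *The function $s_1$ is a size, and $0<s_1(x)\le8^{|x|}$. If $x$ is non-ground and $b<x$, then*

$$s_1(x^+)-s_1(x)\le s_1(x)-s_1(b). \tag{2}$$

*Proof.* If $Q_1,\dots,Q_j$ are disjoint non-empty proper subsets of $Q$, then

$$\sum_i\mu(Q_i)\le\mu(Q)/2. \tag{3}$$

To see this, we may assume $n=|Q|\ge2$. The depth factor of each $Q_i$ is at most that of $Q$. Since $4^t/t$ increases for $t\ge1$, we have $\sum_i4^{|Q_i|}\le\frac n{n-1}4^{n-1}\le4^n/2$.

Let $a\le z$. By (P1), each class of $a$ lies in a class $Q$ of $z$. Let $A_Q(a)$ be the sum of $\mu$ over the classes of $a$ inside $Q$. If $Q$ is itself a class of $a$, this sum is $\mu(Q)$. Otherwise it is at most $\mu(Q)/2$, by (3). Hence $A$ is non-decreasing.

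Let $a,b\le z$ and $m=a\wedge b$. If $Q$ is a class of neither $a$ nor $b$, then $A_Q(a)+A_Q(b)\le\mu(Q)$. If it is a class of $a$, say, then (P2) shows that $m$ and $b$ have the same classes inside $Q$. In both cases

$$A_Q(a)+A_Q(b)\le\mu(Q)+A_Q(m).$$

Summing over $Q$ shows that $A$ is a presize. So is $K$, by (P1), (P2) and inclusion–exclusion. By Proposition 3, $s_1$ is a presize. The upper bound follows from $K(x)\le|x|$ and $A(x)\le4^{|x|}$.

Now consider a step from $x'$ to $x$.

- (E1) The classes of $x$ are those of $x'$ together with the classes of the new variables $Y_i$, and $K$ is unchanged. So $s_1$ increases by $2^{K(x)}\sum_i\mu(occ(Y_i))$.
- (E2) Here $K$ increases, so $s_1(x')\le s_1(x)/2$. Thus $s_1$ increases by at least $2^{K(x)}A(x)/2$.
- (E3) The class $Q$ of the identified variable is not a class of $x'$, and $K$ is unchanged. By (3), $s_1$ increases by at least $2^{K(x)}\mu(Q)/2$.

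This proves (S1). If $x\neq\bot$ is non-ground and $X$ is its chosen variable, each of these increases is at least $2^{K(x)}\mu(occ(X))/2$. Taking the last step from $b$ to $x$, this bounds the right side of (2) from below.

In $x^+$, each of the $r$ new classes has the cardinality of $occ(X)$ and lies one level deeper, so its weight is $\mu(occ(X))/(2r)$. The left side of (2) is therefore exactly $2^{K(x)}\mu(occ(X))/2$. ∎

By Proposition 2, the lower covers of a ground atom must all receive the same size. These covers are *one-variable* elements: they contain exactly one variable, possibly repeated. Note that $\bot$ is a one-variable element. The next proposition lets us prescribe the size of such elements without spoiling (2).

**Proposition 6.** *The one-variable generalisations of a non-ground $x$ form a finite chain. Let $\pi(x)$ be its greatest element.*

1. *If $\kappa$ is a non-negative, non-decreasing function on one-variable elements, then $\kappa\circ\pi$ is a presize on the non-ground elements.*
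2. *If $x\ne\bot$, then $\pi(x^+)=\pi(x)$.*

*Proof.* Let $x=g\{Z/t\}$, where $Z$ is the only variable of $g$ and does not occur in $x$. Every variable occurrence of $x$ lies in one of the substituted copies of $t$. Any occurrence of $t$ in $x$ contains a variable, so it is nested with one of these copies, and hence equals it. Thus $g$ is obtained from $x$ by replacing all occurrences of $t$ by $Z$. In particular, there are finitely many such $g$.

Suppose also that $x=g'\{Z/t'\}$, with $g'$ one-variable and $|t'|\le|t|$. Each occurrence of $t'$ contains a variable, and therefore lies inside an occurrence of $t$. So $g'=g\{Z/w\}$, where $w$ is $t$ with all occurrences of $t'$ replaced by $Z$. Hence $g\le g'$, and we have a chain.

The map $\pi$ is non-decreasing. Let $a,b\le z$ with $z$ non-ground. Then $\pi(a)$ and $\pi(b)$ belong to the chain of $z$, say with $\pi(a)\le\pi(b)$. It follows that $\pi(a)\le a\wedge b$, so $\pi(a\wedge b)=\pi(a)$. Together with $\pi(b)\le\pi(z)$, this proves part 1.

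For part 2, let $x^+=g\{Z/t\}$ with $g$ one-variable. The term $t$ contains both $Y_1$ and $Y_2$, so it is not a variable. Every occurrence of $Y_1$ lies in a copy of $t$, and hence so does every occurrence of $f(Y_1,\dots,Y_r)$. Replacing these by $X$ shows that $g\le x$. Therefore $\pi(x^+)\le\pi(x)$, and the reverse inequality holds by monotonicity. ∎

**Definition 4.** *For one-variable $g$ let $\kappa(g)=16^{|g|}-s_1(g)$, and put*

$$s(x)=\begin{cases}s_1(x)+\kappa(\pi(x))&\text{if $x$ is non-ground,}\\ 2\cdot16^{|x|}&\text{if $x$ is ground.}\end{cases}$$

*Example 2.* Let $r=2$. The atoms $p(X,X)$, $p(c,X)$ and $p(X,c)$ all have size $16^3$, so all three are nearest neighbours of $p(c,c)$. This removes the isolation seen in the introduction. In turn, $p(X,X)$ is at distance $2$ from its instance $p(f(Y_1,Y_2),f(Y_1,Y_2))$ and at distance $4078$ from $p(X,Y)$.

**Proposition 7.** *The function $s$ of Definition 4 is a consistent size.*

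*Proof.* By Proposition 5, $16^{|g|}/2\le\kappa(g)<16^{|g|}$. If $g<g'$ are one-variable, then $|g|<|g'|$, so $\kappa(g)<\kappa(g')$. By Propositions 5 and 6, $s$ is a positive size on the non-ground elements. Also, $s(g)=16^{|g|}$ for every one-variable $g$.

Let $z$ be ground and $a<z$. The last step from $a$ to $z$ is of kind (E2), and starts at a one-variable $y$ with $|y|=|z|$. Hence

$$a\le y<z,\qquad s(a)\le s(y)=16^{|z|}=s(z)/2.$$

This gives (S1) and (S2) when the upper element is ground, since (S2) is trivial if $a=z$ or $b=z$. The maximal elements are the ground atoms, so it also gives (N2).

Finally, let $x$ be non-ground and $b<x$. By Proposition 6 and (2),

$$s(x^+)-s(x)=s_1(x^+)-s_1(x)\le s_1(x)-s_1(b)\le s(x)-s(b).$$

This gives (N1). ∎

### 3.3 Unary function symbols

Part 2 of Proposition 6 needs $r\ge2$, so unary symbols call for a different size. Let $v(x)$ be the number of distinct variables of $x$, and let $\rho(x)$ be its number of leaves minus $v(x)$. Put $W(x)=\sum_{p\in Pos(x)}2^{-|p|}$.

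**Proposition 8.** *If there is a unary function symbol $f$ and no function symbol of larger arity, then $s=2^\rho W$ is a consistent size.*

*Proof.* A step (E1) preserves $\rho$ and increases $W$. A step (E2) or (E3) preserves $W$ and increases $\rho$ by one, so it doubles $s$. This proves (S1). By (P1) and (P2), $W$ is a presize. By Proposition 3, it then suffices to prove (S2) for $2^\rho$.

Let $z=a\sigma=b\tau$ and $m=a\wedge b$. We may assume $a,b\ne\bot$, so that all four atoms have the same number of leaves. If $\rho(a),\rho(b)<\rho(z)$, then $2^{\rho(a)}+2^{\rho(b)}\le2^{\rho(z)}$. So suppose that $\rho(a)=\rho(z)$. It is enough to show that $v(m)\le v(b)$.

Since $v(a)=v(z)$, the substitution $\sigma$ sends distinct variables of $a$ to terms ending in distinct variables. In particular, it is injective on terms over the variables of $a$.

The variables of $m$ correspond to the distinct pairs $(\alpha,\beta)=(a|_p,b|_p)$, where $p$ is a variable position of $m$. In such a pair, $\alpha\sigma=\beta\tau$ and at least one member is a variable. The term $\beta$ is not ground, since otherwise $\alpha$ would be ground too. Let $Y$ be its variable. We show that $Y$ determines the pair.

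- If $\beta=Y$, then $\alpha$ is determined by $\alpha\sigma=Y\tau$.
- If $\beta=w(Y)$ for a non-empty word $w$ of unary symbols, then $\alpha$ is a variable $X$ and $X\sigma=w(Y\tau)$. The variable of $Y\tau$ determines $X$, and then $w$ is determined.

The two cases cannot both occur for the same $Y$. If they did, the $\alpha$ of the first case would end in $X$, and $Y\tau=\alpha\sigma$ would contain the longer term $X\sigma$. Thus $v(m)\le v(b)$.

The last step from any $g$ to a ground atom $z>g$ starts at an element of size $s(z)/2$. This gives (N2).

For (N1), let $x\ne\bot$ be non-ground. Choose a variable $X$ minimising $\sum_{p\in occ(X)}2^{-|p|}$, and call the minimum $\omega$. Replacing $X$ by $f(Y)$, with $Y$ new, increases $s$ by $2^{\rho(x)}\omega/2$. A step (E1) ending at $x$ increases $s$ by at least $2^{\rho(x)}\omega$. Any other step ending at $x$ increases it by $s(x)/2\ge2^{\rho(x)}\omega/2$. ∎

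### 3.4 The classification

In both constructions, a nearest instance is obtained by making an atom deeper. In a function-free language this cannot be done, and the arities of the predicates become decisive.

**Proposition 9.** *Let the language be function-free. Put $N=2$ if it has a constant, and $N=3$ otherwise. If all predicates have arity at most $N$, then $\mathcal A$ has a consistent integer size. Otherwise it has no consistent size, in any totally ordered abelian group.*

*Proof.* In the first case, put $s(\bot)=0$, and $s(x)=1+n-v(x)$ for an atom $x$ of arity $n$. Every step increases $s$ by one. On the atoms with a given predicate, $s$ takes at most three consecutive values. For incomparable $a,b\le z$ we have $a\wedge b<a,b<z$, all with the same predicate, so (S2) holds with equality. For comparable $a,b$, it follows from (S1). Example 1 now applies.

For the second case, suppose that $s$ is consistent. Assume first that there is a constant and that $p$ has arity at least three. The proper instances of $x=p(X,\dots,X)$ are the maximal atoms $z_c=p(c,\dots,c)$, where $c$ is a constant. The atoms

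$$x,\qquad a_c=p(X,X,c,\dots,c),\qquad b_c=p(X,c,X,\dots,X)$$

are lower covers of $z_c$. By Proposition 2 they have the same size. The atom $m=a_c\wedge b_c=p(X,Y,Z,\dots,Z)$ does not depend on $c$, and (S2) gives

$$s(z_c)-s(x)\ge s(x)-s(m)\quad\text{for every }c.$$

But $y=p(X,X,Z,\dots,Z)$ satisfies $m<y<x$. So (N1) fails at $x$, with $b=y$ and $\epsilon=s(x)-s(m)$.

If there are no constants and $p$ has arity at least four, put a further variable $U$ in the last argument of all these atoms. Use the same patterns in the remaining arguments, with $U$ in place of $c$. The only proper instance of $x$ is then the maximal atom $p(U,\dots,U)$, and the argument is unchanged. ∎

We can now give the main result for atoms.

**Theorem 1.** *There is a size $s$ on $\mathcal A$ for which the lgg is a 1-generalisation under $d_s$ if and only if at least one of the following holds:*

1. *some function symbol has positive arity;*
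2. *all predicates have arity at most two;*
3. *there are no constants and all predicates have arity at most three.*

*When such a size exists, it can be chosen rational-valued, with $d_s$ computable in time polynomial in the length of the atoms written as trees.*

*Proof.* Propositions 7, 8 and 9 cover all languages. The lgg and the classes of an atom are computable in polynomial time. To compute $\pi(x)$, find the smallest subterm whose occurrences contain all the variable occurrences of $x$. All the numbers in the three constructions are rationals with polynomially many bits. ∎

## 4 The lgg Operator for Clauses

A clause is a finite set of literals, and $C\le D$ means that $C\theta\subseteq D$ for some substitution $\theta$. Modulo equivalence, clauses form a generality order $\mathcal C$ [10], whose least element is the empty clause. We identify a literal with its unit clause. A *signed predicate* is a predicate or its negation. The language is *monadic* if all its symbols have arity at most one.

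### 4.1 Sizes from connected clauses

We measure a clause by the hypotheses that cover it. The idea of deriving a distance from a family of hypotheses goes back to Sebag [14], and weighted counts of lower bounds are standard valuations [7]. What is needed here is a choice of hypotheses and weights that gives No Isolation.

**Definition 5.** *A non-empty clause is connected if it cannot be split into two non-empty parts with no variable in common. Let $\mathcal H$ be a set of representatives of the connected clauses up to equivalence. Given positive weights $w(H)$, put*

$$s_w(C)=\sum_{H\in\mathcal H,\ H\le C}w(H).$$

We use weights in $\mathbb R$ or in lexicographic $\mathbb R^2$, with non-negative coordinates, and sum them coordinatewise.

**Proposition 10.** *If all these sums converge, then $s_w$ is a size.*

*Proof.* A clause subsumes $C$ exactly when each of its connected components does. So if $C<D$, some component of $D$ is counted for $D$ and not for $C$, which gives (S1). Moreover, $H\le C\wedge D$ iff $H\le C$ and $H\le D$. Hence (S2) follows by inclusion–exclusion. ∎

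Fix a predicate $p$ of positive arity, and let $L_0$ be its positive literal with distinct variables as arguments. If there is a function symbol $f$ of positive arity, let $L_{n+1}$ be obtained from $L_n$ by replacing its leftmost variable by $f(Y_1,\dots,Y_r)$, with distinct new variables. Then $L_0<L_1<\cdots$, and a given clause is subsumed by only finitely many $L_n$.

**Proposition 11.** *Let $n$ be least with $L_n\not\le C$, and rename $L_n$ apart from $C$. Up to equivalence, $L_n$ is the only connected clause that subsumes $C\cup\{L_n\}$ but not $C$. The case $n=0$ needs no function symbol.*

*Proof.* Let $H$ be such a clause, with $H\theta\subseteq C\cup\{L_n\}$. Every subterm of $L_n$ contains a variable, so none of them occurs in $C$. The literals sent to $L_n$ therefore share no variable with those sent into $C$. Since $H$ is connected and $H\not\le C$, we have $H\theta=\{L_n\}$.

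Each literal of $H$ is then a variant of some $L_i$ with $i\le n$. Let $j$ be the largest such $i$, so that $L_j\le H$. Distinct positions of $L_n$ carry distinct subterms, so each variable of $H$ always occurs at the same position within a literal. Sending it to the subterm of $L_j$ at that position shows that $H\le L_j$. Thus $H$ is equivalent to $L_j$, and $H\not\le C$ forces $j=n$. ∎

**Proposition 12.** *If some function symbol has positive arity, then $\mathcal C$ has a consistent size with values in lexicographic $\mathbb R^2$.*

*Proof.* Give each $L_n$ the weight $(0,1)$. Enumerate the other members of $\mathcal H$ as $H_1,H_2,\dots$, and give $H_i$ the weight $(2^{-i},0)$. All the sums converge.

If $D<C$, then $s_w(C)-s_w(D)\ge(0,1)$. By Proposition 11, every $C$ has a proper instance at distance exactly $(0,1)$. So (N1) holds, and (N2) is vacuous. ∎

**Proposition 13.** *If the language has infinitely many symbols, or is monadic, then $\mathcal C$ has a consistent real size.*

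*Proof.* *Infinite languages.* Enumerate $\mathcal H$ and put $w(H_i)=2^{-i}$. If there are finitely many predicates, list the literals of arity zero first. We find suitable proper instances of every clause $C$, which proves (N1) and makes (N2) vacuous.

Suppose that, for infinitely many symbols $h$, there is a clause $C_h>C$ such that every $H\in\mathcal H$ with $H\le C_h$ and $H\not\le C$ contains $h$. Given $n$, choose such an $h$ that occurs in none of $H_1,\dots,H_n$. Then $s_w(C_h)-s_w(C)\le2^{-n}$. So (N1) holds at $C$.

If there are infinitely many predicates, we obtain such a $C_h$ by adding a literal whose predicate $h$ is absent from $C$.

Otherwise there are infinitely many function symbols, possibly constants. Suppose that $C$ has a literal $\ell$ of positive arity, and let $h$ be a function symbol absent from $C$. Let $\ell'$ have the signed predicate of $\ell$, first argument $h(Y_1,\dots,Y_j)$, and variables as its other arguments, all variables being distinct and new. Put $C_h=C\cup\{\ell'\}$.

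If $H\theta\subseteq C_h$ and $H$ does not contain $h$, then the literals sent to $\ell'$ have only variables as arguments. These variables occur in no literal sent into $C$. Redirect each variable sent to the $i$-th argument of $\ell'$ to the $i$-th argument of $\ell$. This shows that $H\le C$, as required.

There remains the case of finitely many predicates and a clause $C$ whose literals all have arity zero. By Proposition 11, adding $L_0$ increases the size by $w(L_0)$. Any $D<C$ lacks a literal of $C$, whose weight is larger than $w(L_0)$. So (N1) holds here too.

*Monadic languages.* A connected clause is now either a single ground literal or has just one variable. Each of its literals must generalise a literal of any clause that it subsumes. So only finitely many members of $\mathcal H$ subsume a given clause, and we may take $w=1$. If there is a unary function symbol, Proposition 11 gives every clause a proper instance at distance $1$, and we are done.

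Otherwise, the connected clauses are the ground literals and the clauses $S(X)=\{\ell(X):\ell\in S\}$, where $S$ is a non-empty finite set of signed unary predicates. Let $C<D$. If some $S(X)$ subsumes $D$ but not $C$, take such an $S$ minimal under inclusion and add $S(X)$ to $C$, with $X$ new. If there is no such $S$, add a ground literal of $D$ that is missing from $C$. In both cases we obtain a clause $C'\le D$ with $s_w(C')=s_w(C)+1$. Example 1 applies. ∎

### 4.2 An obstruction to real values

The use of pairs in Proposition 12 cannot always be avoided. The reason is a descending chain of clauses, each characterised by finitely many forbidden clauses. Such characterisations are finite dualities in the sense of Nešetřil and Tardif [8]. We verify the one we need directly.

**Proposition 14.** *Suppose that the language is finite and has a binary predicate $p$ and another predicate $q$, of arity $j\ge1$. Then $\mathcal C$ has no consistent real size.*

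*Proof.* For $n\ge0$ let

$$\begin{aligned}T_n={}&\{q(X_0,U_2,\dots,U_j),\ \neg q(Y_n,V_2,\dots,V_j)\}\\&\cup\{p(X_i,Y_i):0\le i\le n\}\cup\{p(X_i,Y_{i-1}):1\le i\le n\}.\end{aligned}$$

Viewed as undirected edges, the $p$-literals form the path $X_0,Y_0,X_1,\dots,X_n,Y_n$, of length $2n+1$. For $n\ge1$, sending $X_n,Y_n$ to $X_{n-1},Y_{n-1}$ shows that $T_n\le T_{n-1}$. The inequality is strict, because $T_n$ has no walk of length $2n-1$ from $X_0$ to $Y_n$.

We assign *sorts* to the argument places of $p$, $q$ and $\neg q$. The first places of $p$ and $q$ are *left*. The second place of $p$ and the first place of $\neg q$ are *right*. Every other place of $q$ or $\neg q$ has a sort of its own. Let $\mathcal F$ consist of:

1. the literals with distinct variables as arguments whose signed predicate is not $p$, $q$ or $\neg q$;
2. the linear literals of $p$, $q$ or $\neg q$ with exactly one occurrence of a function symbol, constants included;
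3. the clauses of two literals of $p$, $q$ or $\neg q$, with variables as arguments, in which one variable occurs once in each literal, at places of different sorts, and every other variable occurs once.

Up to renaming, $\mathcal F$ is finite. None of its members subsumes $T_0$.

We claim that, for $n\ge1$, a clause $D$ that is subsumed neither by $T_{n-1}$ nor by a member of $\mathcal F$ satisfies $D\le T_n$. Indeed, such a $D$ uses only $p$, $q$ and $\neg q$, all its arguments are variables, and each variable has a single sort. Its $p$-literals form a bipartite graph on the left and right variables.

Let $\delta(Z)\le\infty$ be the graph distance from $Z$ to the set of first arguments of positive $q$-literals. When finite, it is even for left variables and odd for right ones. The first argument of a $\neg q$-literal has $\delta\ge2n+1$. Otherwise, retracing an edge if necessary, we would have a walk of length $2n-1$ showing that $T_{n-1}\le D$.

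Number the vertices of the path in $T_n$ from $0$ to $2n+1$. Send each left variable $Z$ to the vertex $\min(\delta(Z),2n)$, and each right variable $Z$ to the vertex $\min(\delta(Z),2n+1)$. Send each remaining variable to the $U_i$ or $V_i$ of its sort. This maps $D$ into $T_n$ and proves the claim.

Now suppose that $s$ is a consistent real size. Put

$$\gamma_n=s(T_{n-1})-s(T_n)>0,\qquad \gamma=\min_{H\in\mathcal F}\,[s(H)-s(H\wedge T_0)]>0.$$

Let $D>T_n$. By the claim, either $T_{n-1}\le D$, or $H\le D$ for some $H\in\mathcal F$. In the first case, $s(D)-s(T_n)\ge\gamma_n$. In the second, (S2) gives

$$s(D)-s(T_n)\ge s(H)-s(H\wedge T_n)\ge\gamma.$$

Applying (N1) at $T_n$ with $b=T_{n+1}$, we obtain $\gamma_{n+1}\ge\min(\gamma_n,\gamma)$. Hence $\gamma_n\ge\min(\gamma_1,\gamma)>0$ for all $n$. But $\gamma_1+\dots+\gamma_n\le s(T_0)-s(\emptyset)$ for all $n$, which is impossible in $\mathbb R$. ∎

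Propositions 12, 13 and 14 together give the main result for clauses.

**Theorem 2.** *Consider clauses under $\theta$-subsumption, over a countable language with a predicate of positive arity.*

1. *If some function symbol has positive arity, the lgg is a 1-generalisation for a size metric with values in lexicographic $\mathbb R^2$.*
2. *If the language is infinite or monadic, the lgg is a 1-generalisation for a real size metric.*
3. *If the language is finite and has a binary predicate and a second predicate of positive arity, the lgg is not a 1-generalisation for any real size metric.*

### 4.3 The value of k

Both theorems concern $k=1$. For real sizes and the usual languages, this value cannot be raised.

**Proposition 15.** *Suppose that there are a predicate $p$ of arity at least two and a function symbol $f$ of positive arity. Then no real size on $\mathcal A$ or $\mathcal C$ satisfies Scope with $k>1$.*

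*Proof.* Suppose that $d=d_s$ satisfies Scope with $k>1$. For $b<g<y$, we have $b\notin\Delta(g,y)$ and $d(g,b)+d(b,y)=d(g,y)+2d(b,g)$. Hence

$$2d(b,g)>(k-1)\,d(g,y). \tag{4}$$

Let $M_n$ be $L_n$ with its second argument replaced by $f$ applied to distinct new variables. Then $L_n,M_0\le M_n$ and $L_n\wedge M_0=L_0$. By (S2), $d(L_n,M_n)\ge d(L_0,M_0)>0$.

Applying (4) to $L_{n-1}<L_n<M_n$ shows that $d(L_{n-1},L_n)$ is bounded away from zero. So $d(L_1,L_n)$ tends to infinity. This contradicts (4) for $L_0<L_1<L_n$. ∎

## 5 Conclusions

The two conditions of [2] behave very differently for the lgg. Scope follows from the triangle inequality for every size metric. No Isolation depends both on the size and on the language. For atoms we have determined exactly when it can be achieved, and in every such case a rational, polynomial-time metric achieves it. For clauses we have obtained both conditions whenever the language has a function symbol of positive arity, is infinite, or is monadic, and we have shown that real values are sometimes insufficient.

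The classification for clauses is not complete. For real sizes, we leave open the finite non-monadic languages not covered by Proposition 14. For sizes in arbitrary ordered groups, we leave open the finite, function-free, non-monadic languages.

Finally, our sizes were designed to meet the two conditions, and some of them grow exponentially. It would be useful to know how slowly a consistent size can grow, and how such metrics perform in nearest neighbour methods.
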